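# Detection of Sparse Mixtures: Exact Error Asymptotics on Finite Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sparse signal in noise is to be distinguished from pure noise using $n$ observations on a finite alphabet. Ligo, Moustakides and Veeravalli found the logarithms of the two error probabilities of the likelihood ratio test, to first order for weak signals and up to constants for strong signals. We determine the probabilities themselves, up to a factor $1+o(1)$, for every consistent sequence of problems in their model. Outside a polylogarithmic neighborhood of the detection limit, the answer is the Chernoff bound times a Gaussian prefactor times the average of an explicit periodic function. One period suffices, whatever the number of symbols, and no lattice or non-lattice assumption is needed. We also prove a finite-sample formula that allows growing alphabets, and apply the results to quantized Gaussian data.**

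***Index Terms*—Sparse detection, likelihood ratio test, exact asymptotics, strong large deviations, Diophantine approximation**

## I. Introduction

In sparse mixture detection, a vanishing fraction of the observations may carry a signal, and the rest are noise. The conditions under which both error probabilities can tend to zero are well understood [3], [4]. Less is known about their size. Ligo, Moustakides and Veeravalli obtained logarithmic rates for finite alphabets [1] and, in some regimes, for real-valued data [2]. Minimax exponents for a related Gaussian model appear in [5]. A logarithmic rate leaves a large factor in the probability undetermined, and for strong signals [1] gives the rate only up to constants.

For a fixed distribution, exact tail asymptotics are due to Bahadur and Ranga Rao [6] and Blackwell and Hodges [7], with different formulas in the lattice and non-lattice cases. Chaganty and Sethuraman [8] extend both formulas to sequences under conditions on the characteristic function. Finite-sample estimates based on the Berry–Esseen theorem appear in [9], [10], and finer arithmetic effects for a fixed discrete law are studied in [11]. These results do not settle the strong signal case. There, one observation can move the log-likelihood ratio by order $\log n$, so the Berry–Esseen error exceeds the false alarm term being estimated. The increments can also lie arbitrarily close to a lattice of growing span without lying on it.

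Our main result, Theorem 3.1, gives both error probabilities with ratio tending to one. It covers the weak and strong signals of [1, Thms. 3.1 and 3.2], the cases between them, and the cases near the detection limit that their side conditions exclude. Sec. IV treats growing alphabets, an extension proposed in [1]. Sec. V shows that for a 1-bit quantizer from [1], the false alarm prefactor oscillates by a power of $n$.

## II. Problem Setup

Let $f_0\ne f_1$ be probability mass functions on an alphabet $\mathcal X$ of size $d$, where $f_0$ has full support. They may depend on $n$, as does the sparsity level $\epsilon\in(0,1/2]$, which tends to zero. We suppress the index $n$. The hypotheses are

$$\mathsf H_0: X_1,\dots,X_n\sim f_0\ \text{i.i.d.},\qquad \mathsf H_1: X_1,\dots,X_n\sim(1-\epsilon)f_0+\epsilon f_1\ \text{i.i.d.}$$

Let $\mathsf L=f_1/f_0$, let $N_x$ count the occurrences of $x$, and put

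$$y_x=\log(1-\epsilon+\epsilon\mathsf L(x)),\quad S=\sum_x y_xN_x,\quad B=\max\{1,\max_x|y_x|\},\quad \ell=B+\log n .$$

The oracle likelihood ratio test has error probabilities $\mathsf P_{\rm FA}=\mathsf P_0(S\ge0)$ and $\mathsf P_{\rm MD}=\mathsf P_1(S<0)$. For sequences, $\sim$ means that the ratio tends to one.

In [1], $\mathcal X$ is split into $\mathcal X_0,\mathcal X_1,\mathcal X_\infty$ according to whether $\epsilon\mathsf L(x)$ is $o(1)$, $\Theta(1)$ or tends to infinity. Growth is assumed polynomial, so $\ell=O(\log n)$. Set

$$v=n\epsilon^2\,\mathsf E_0[(\mathsf L-1)^2;\mathcal X_0],\qquad \lambda=n\epsilon\, f_1(\mathcal X_1\cup\mathcal X_\infty).$$

Under side conditions, [1] shows that both log-probabilities are $-(1+o(1))v/8$ for weak signals ($\lambda=o(v)$) and $-\Theta(\lambda)$ for strong signals ($v=o(\lambda)$).

We use the classical exponential tilt, as does [1]. The function $\Lambda(t)=\sum_xf_0(x)e^{ty_x}$ is strictly convex with $\Lambda(0)=\Lambda(1)=1$. Let $s\in(0,1)$ be its minimizer, and define

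$$K=-n\log\Lambda(s),\qquad m_x=\frac{nf_0(x)e^{sy_x}}{\Lambda(s)},\qquad \sigma^2=\sum_xm_xy_x^2 .$$

Then $\sum m_x=n$ and $\sum m_xy_x=0$. By the Bhattacharyya bounds, the test is consistent exactly when $K\to\infty$. The subscript $*$ denotes a symbol with the largest $m_x$, so $m_*\ge n/d$.

Under $\tilde{\mathsf P}$, let the observations be i.i.d. with mass function $m/n$. A change of measure gives

$$\mathsf P_{\rm FA}=e^{-K}\tilde{\mathsf E}w_0(S),\qquad \mathsf P_{\rm MD}=e^{-K}\tilde{\mathsf E}w_1(S),\tag{1}$$

where $w_0(t)=e^{-st}\mathbb 1_{\{t\ge0\}}$ and $w_1(t)=e^{(1-s)t}\mathbb 1_{\{t<0\}}$.

For $h>0$, let $\langle t\rangle_h\in[0,h)$ be the remainder of $t$ modulo $h$. The periodic functions $W_i^h(t)=h\sum_{j\in\mathbb Z}w_i(t+jh)$ are

$$W_0^h(t)=\frac{h\,e^{-s\langle t\rangle_h}}{1-e^{-sh}},\qquad W_1^h(t)=\frac{h\,e^{(1-s)\langle t\rangle_h}}{e^{(1-s)h}-1}.\tag{2}$$

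We write $\varphi_\kappa$ for the $N(0,\kappa^2)$ density and $Z$ for a standard normal variable.

## III. Oracle Error Analysis

In this section $d$ is fixed. We begin with three rough bounds, which hold for every $d$.

**Lemma 3.1:**

1. $\min(s,1-s)\ge1/(4B)$, and hence $W_i^h\le h+4B$.
2. $K\le\sigma^2$.
3. If $\sigma\ge1$ and $n\ge7$, then $\tilde{\mathsf E}w_i(S)\ge e^{-4\ell}$ for $i=0,1$.

*Proof:* 1) Within distance $1/(2B)$ of $s$, $\Lambda''$ differs from $\Lambda''(s)$ by a factor of at most $\sqrt e$. If $1-s\le1/(2B)$, then

$$\tfrac12(1-s)^2\sqrt e\,\Lambda''(s)\ge\Lambda(1)-\Lambda(s)=\Lambda(0)-\Lambda(s)\ge\frac{\Lambda''(s)}{8\sqrt e\,B^2}.$$

Thus $1-s\ge1/(4B)$, and the argument for $s$ is symmetric. The bound on $W_i^h$ follows from $t/(1-e^{-t})\le1+t$.

2) Since $y_x\ge-\log2$, we have $\Lambda''(t)\le2\Lambda''(s)$ on $[0,s]$. Hence $1-\Lambda(s)=\int_0^st\Lambda''(t)\,dt\le\Lambda''(s)$, and $K\le n(1-\Lambda(s))/\Lambda(s)\le\sigma^2$.

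3) We have $\tilde{\mathsf E}S=0$ and $\tilde{\mathsf E}S^4\le3\sigma^4+B^2\sigma^2\le4B^2\sigma^4$. Hölder's inequality gives $\tilde{\mathsf E}|S|\ge\sigma/(2B)$. By Cauchy–Schwarz, each of $\{S>0\}$ and $\{S<0\}$ then has probability at least $1/(16B^2)$.

Take two independent samples, and turn the first into the second one observation at a time. Every intermediate sum has the law of $S$, and consecutive sums differ by at most $2B$. If the first sum is positive and the last is negative, the sums visit both $[0,2B]$ and $[-2B,0)$. By a union bound, each of these intervals has probability at least $1/(256nB^4)$. Therefore $\tilde{\mathsf E}w_i(S)\ge e^{-2B}/(256nB^4)\ge e^{-4\ell}$. ∎

We now define the parameters of the main theorem. Assume $\ell=n^{o(1)}$ and put $M=\ell^{4d}$. The *common* symbols are $\mathcal C=\{x:m_x\ge M\}$, and the *rare* symbols are $\mathcal R=\mathcal X\setminus\mathcal C$.

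Suppose $y$ is not constant on $\mathcal C$. A *lattice fit* is a sequence of vectors $a\in\mathbb Z^{\mathcal C}$ with $a_*=0$ and greatest common divisor $1$ such that, for some $h'>0$,

$$A:=\max_{\mathcal C}|a_x|=O(\ell^{2d-4}),\qquad \max_{\mathcal C}|y_x-y_*-h'a_x|=o(\min\{h',1/A\}).\tag{3}$$

Given a fit, define $h$, $c$ and $\tau\ge0$ by weighted least squares:

$$\tau^2=\min_{h,c}\sum_{x\in\mathcal C}m_x(y_x-ha_x-c)^2 .\tag{4}$$

Also put $m_{\mathcal C}=\sum_{\mathcal C}m_x$, $\bar j=\sum_{\mathcal C}m_xa_x$, $\bar a=\bar j/m_{\mathcal C}$ and $\nu^2=\sum_{\mathcal C}m_x(a_x-\bar a)^2$.

**Lemma 3.2:** A lattice fit always exists. For every fit and all large $n$, we have $h>0$, $h=O(B)$, $c=O(B)$, $\nu^2\ge M/2$ and $|\bar a|\le\nu\sqrt{d/n}$.

*Proof:* Let $\rho=\max_{\mathcal C}|y_x-y_*|\le2B$. One of the numbers $(y_x-y_*)/\rho$ is $0$ and another is $\pm1$. Apply Dirichlet's simultaneous approximation theorem to the others. It gives integers $1\le q\le\lceil\ell^2\rceil^{d-2}$ and $a_x$ with

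$$|q(y_x-y_*)/\rho-a_x|\le\ell^{-2}.$$

Here $A=q$. Dividing $q$ and $a$ by the greatest common divisor of $a$ preserves the inequality. Then (3) holds with $h'=\rho/q$.

For any fit, let $e_x=y_x-y_*-h'a_x$. The formula for a regression slope gives

$$h-h'=\frac{\sum_{x,x'}m_xm_{x'}(e_x-e_{x'})(a_x-a_{x'})}{\sum_{x,x'}m_xm_{x'}(a_x-a_{x'})^2}.$$

Because $a$ is integer valued, $|h-h'|\le2\max|e_x|=o(h')$. Also $h'A\le2B+o(1)$, which bounds $h$ and $h\bar a$, and hence $c$. Finally, $a$ takes two distinct integer values, so $\nu^2\ge M/2$, and $a_*=0$ gives $m_*\bar a^2\le\nu^2$. ∎

Let $Z$, $J$ and $(\Pi_x)_{x\in\mathcal R}$ be independent. Here $\Pi_x$ is Poisson with mean $m_x$, and $\mathsf P(J=j)\propto\varphi_\nu(j-\bar j)$ for $j\in\mathbb Z$. Define the *phase*

$$\xi=nc+\tau Z+\sum_{x\in\mathcal R}(y_x-c)\Pi_x .\tag{5}$$

If $y$ is constant on $\mathcal C$, let $c$ be that constant and set $h=\tau=J=0$.

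**Theorem 3.1:** Assume $K\to\infty$ and $\ell=n^{o(1)}$, and take any lattice fit.

1. Without further conditions,
$$\mathsf P_{\rm FA}\sim e^{-K}\,\mathsf Ew_0(hJ+\xi),\qquad \mathsf P_{\rm MD}\sim e^{-K}\,\mathsf Ew_1(hJ+\xi).\tag{6}$$
2. If $K\ge\ell^{10d}$, then $h>0$ for large $n$, and
$$\mathsf P_{\rm FA}\sim\frac{e^{-K}}{\sqrt{2\pi}\,\sigma}\cdot\frac{h\,\mathsf Ee^{-s\langle\xi\rangle_h}}{1-e^{-sh}},\qquad 
\mathsf P_{\rm MD}\sim\frac{e^{-K}}{\sqrt{2\pi}\,\sigma}\cdot\frac{h\,\mathsf Ee^{(1-s)\langle\xi\rangle_h}}{e^{(1-s)h}-1}.\tag{7}$$

*Proof:* Call a quantity *negligible* if it is $o(e^{-4\ell})$. By (1) and Lemma 3.1, negligible additive errors in $\tilde{\mathsf E}w_i(S)$ may be ignored. Below, $C$ is a sufficiently large constant. Passing to subsequences, we may assume that $\mathcal C$ and each case distinction do not depend on $n$.

Let $\pi_m$ be the Poisson mass function with mean $m$. For a count vector $k$ with sum $n$,

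$$p(k):=\tilde{\mathsf P}(N=k)=\frac{\prod_x\pi_{m_x}(k_x)}{\pi_n(n)}.\tag{8}$$

Write $n'=n-\sum_{\mathcal R}k_x$. For $x\in\mathcal R$, the events $N_x>2M$ and $\Pi_x>2M$ have probability at most $e^{-M/3}$, which is negligible. If all rare counts are at most $2M$, then $|n'-m_{\mathcal C}|\le2dM=n^{o(1)}$.

Suppose first that $y$ is constant on $\mathcal C$. Then $S=nc+\sum_{\mathcal R}(y_x-c)N_x$. The mass functions of $N_{\mathcal R}$ and $\Pi$ have ratio $\pi_{m_{\mathcal C}}(n')/\pi_n(n)$, which tends to one uniformly on the range just described. This proves (6). From now on $y$ is not constant on $\mathcal C$.

*Step 1: smoothing the counts.* Define $T:\mathbb R^{\mathcal C}\to\mathbb R^2$ by $Tz=(\sum z_x,\sum a_xz_x)$, and let $\Gamma=\mathbb Z^{\mathcal C}\cap\ker T$. Since $a_*=0$ and $a$ has greatest common divisor $1$, $T$ maps $\mathbb Z^{\mathcal C}$ onto $\mathbb Z^2$.

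Fix $x'$ with $a_{x'}\ne0$, and let $\mathbf e_x$ be the coordinate vectors. The vectors

$$a_{x'}(\mathbf e_x-\mathbf e_*)-a_x(\mathbf e_{x'}-\mathbf e_*),\qquad x\in\mathcal C\setminus\{*,x'\},$$

belong to $\Gamma$, span $\ker T$, and have length $O(A)$. So the Voronoi cell $\Omega$ of $\Gamma$ in $\ker T$ has radius $O(A)$. Normalize Lebesgue measure on $\ker T$ and its translates so that $\Omega$ has measure one. If $|\mathcal C|=2$, this measure is a point mass.

Let $V$ be uniform on $\Omega$ and independent of $N$, and let $\Delta=\sup_{z\in\Omega}|y\cdot z|$. On $\ker T$, the linear form $y$ agrees with $y-y_*-h'a$. It also agrees with the residual $r=y-ha-c$, for which $|r_x|\le\tau/\sqrt M$. Thus (3) gives

$$\Delta=o(1)\qquad\text{and}\qquad \Delta=O(A\tau/\sqrt M)=O(\tau\ell^{-4}).\tag{9}$$

Consider the pairs $(k_{\mathcal R},z)$ with $Tz=(n',j)$ for some integer $j$. Give this space counting measure in $(k_{\mathcal R},j)$ and the normalized Lebesgue measure in $z$. The pair $(N_{\mathcal R},N_{\mathcal C}+V)$ has density $p(k)$ at the points with $z\in k_{\mathcal C}+\Omega$.

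*Step 2: a comparison law.* Let $G$ have independent $N(m_x,m_x)$ coordinates for $x\in\mathcal C$, and let $g$ be its density. The density of $TG$ is

$$g_T(n',j)=\varphi_{\sqrt{m_{\mathcal C}}}(n'-m_{\mathcal C})\,\varphi_\nu(j-\bar an').$$

Draw $\Pi$ and $J$, and then draw $G'$ from the law of $G$ given $TG=(n-\sum\Pi_x,J)$. A basis of $\Gamma$, together with integer preimages of the two unit vectors of $\mathbb Z^2$, is a basis of $\mathbb Z^{\mathcal C}$. The associated change of variables has Jacobian one. Therefore $(\Pi,G')$ has density

$$p'(k_{\mathcal R},z)=\mathsf P(J=j)\,\frac{g(z)}{g_T(n',j)}\prod_{\mathcal R}\pi_{m_x}(k_x).$$

The normal equations for (4) are $\sum m_xr_x=\sum m_xa_xr_x=0$. They show that $r\cdot G$ is $N(0,\tau^2)$ and independent of $TG$. Hence $y\cdot(\Pi,G')$ has the law of $S':=hJ+\xi$.

*Step 3: comparing the densities.* Let $E$ be the set on which $k_x\le2M$ for $x\in\mathcal R$ and $|z_x-m_x|\le C\sqrt{\ell m_x}$ for $x\in\mathcal C$.

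Under the first law, the complement of $E$ is negligible by Bernstein's inequality and $A=o(\sqrt M)$. Under the second law, condition on $(\Pi,J)$. Then $G'_x-m_x$ is normal with variance at most $m_x$ and mean

$$\frac{m_x}{m_{\mathcal C}}(n'-m_{\mathcal C})+\frac{m_x(a_x-\bar a)}{\nu^2}(J-\bar an').$$

When the rare counts are at most $2M$, Lemma 3.2 gives $|\bar an'-\bar j|\le\nu n^{-1/2+o(1)}$. The displayed mean is then at most $\sqrt{m_x}\,(|J-\bar j|/\nu+o(1))$ in absolute value. As $(J-\bar j)/\nu$ has Gaussian tails, the complement of $E$ is again negligible.

On $E$, Stirling's formula gives, for $x\in\mathcal C$,

$$\pi_{m_x}(k_x)=\varphi_{\sqrt{m_x}}(z_x-m_x)\exp\Big(O\big((\ell^{3/2}+A\sqrt\ell)/\sqrt M\big)\Big).$$

The error in the exponent is $o(1)$. So (8) yields $p\sim\sqrt{2\pi n}\,g(z)\prod_{\mathcal R}\pi_{m_x}(k_x)$.

Also on $E$, Cauchy–Schwarz gives $j-\bar an'=\sum(a_x-\bar a)(z_x-m_x)=O(\nu\sqrt\ell)$. Since $\nu\to\infty$ and $m_{\mathcal C}\sim n$, it follows that $g_T(n',j)\sim\mathsf P(J=j)/\sqrt{2\pi n}$. Thus $p/p'\to1$ uniformly on $E$. Uniformly over measurable functions $0\le\phi\le1$, we obtain

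$$\tilde{\mathsf E}\phi(S+y\cdot V)=(1+o(1))\,\mathsf E\phi(S')+o(e^{-4\ell}).\tag{10}$$

*Step 4: removing the smoothing.* We have

$$e^{-2\Delta}w_0(S+y\cdot V-\Delta)\le w_0(S)\le e^{2\Delta}w_0(S+y\cdot V+\Delta).$$

The same holds for $w_1$ with the two shifts exchanged. By (9) and (10), it remains to compare $\mathsf Ew_i(S'\pm\Delta)$ with $\mathsf Ew_i(S')$.

If $\tau=0$, then $\Delta=0$. Otherwise the shift amounts to moving $Z$ by $\Delta/\tau=O(\ell^{-4})$. This changes its density by a factor $1+o(1)$ on $[-C\sqrt\ell,C\sqrt\ell]$, and the mass outside that interval is negligible. This proves (6).

*Step 5: proof of (7).* Now $\sigma\ge\ell^{5d}\ge M\ell^2$. The weighted sum of squares of $y$ about its mean on $\mathcal C$ is $\sigma_{\mathcal C}^2=\sigma^2+O(MB^2)\sim\sigma^2$. In particular $y$ is not constant on $\mathcal C$, and $\sigma_{\mathcal C}^2=h^2\nu^2+\tau^2$. From $\sum m_xy_x=0$,

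$$S'=h(J-\bar j)+\tau Z+\zeta,\qquad \zeta=\sum_{\mathcal R}(y_x-c)(\Pi_x-m_x).$$

Outside a negligible event, $\zeta=O(MB)=O(\sigma/\ell)$ and $|Z|\le C\sqrt\ell$. We must show that

$$\mathsf Ew_i(S')\sim\frac{\mathsf EW_i^h(\xi)}{\sqrt{2\pi}\,\sigma}.\tag{11}$$

Suppose $\tau\le\sigma/\ell$, so that $h\nu\sim\sigma$. Both sides of (11) are expected sums of $w_i(hj+\xi)$ over $j$. The weights are $\mathsf P(J=j)$ on the left and $h/(\sqrt{2\pi}\sigma)$ on the right. By Lemma 3.1, the exceptional event and the terms with $|hj+\xi|>CB\ell$ contribute negligibly to both. For the remaining terms $h|j-\bar j|=O(\sigma/\sqrt\ell)$, so the ratio of the weights tends to one uniformly.

Suppose instead $\tau>\sigma/\ell$. Put $\kappa=h\nu\tau/\sigma_{\mathcal C}$. Both $\tau/h$ and $\nu$ tend to infinity, so $\kappa/h\to\infty$. Completing the square shows that $h(J-\bar j)+\tau Z$ has density

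$$(1+o(1))\,\varphi_{\sigma_{\mathcal C}}(t)\sum_jh\,\varphi_\kappa\big(h(j-\bar j)-th^2\nu^2/\sigma_{\mathcal C}^2\big)=(1+o(1))\,\varphi_{\sigma_{\mathcal C}}(t),$$

uniformly in $t$. The function $w_i$ decays on a scale of at most $4B=o(\sigma)$, so the left side of (11) is asymptotic to $\int w_i/(\sqrt{2\pi}\sigma)$. So is the right side, because $\langle\xi\rangle_h$ has density $(1+o(1))/h$ uniformly. ∎

If there are no rare symbols, (7) is an integral against a single wrapped normal law, with period $h$, center $nc$ and spread $\tau$. Taking $\tau=0$ then gives the lattice formula of [6], [7]. Rare symbols are kept in (5) even when $m_x\to0$, because $W_0^h$ varies by a factor $e^{sh}$, which can be a power of $n$.

The non-lattice formula is the opposite extreme.

**Corollary 3.1:** In the setting of (7), if $h\to0$ or $\tau/h\to\infty$, then

$$\mathsf P_{\rm FA}\sim\frac{e^{-K}}{s\,\sigma\sqrt{2\pi}},\qquad \mathsf P_{\rm MD}\sim\frac{e^{-K}}{(1-s)\,\sigma\sqrt{2\pi}}.\tag{12}$$

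*Proof:* If $h\to0$, then (2) gives $W_i^h\sim\int w_i$ uniformly. If $\tau/h\to\infty$, then $\langle\xi\rangle_h$ has density $(1+o(1))/h$ uniformly. ∎

For weak signals, (12) holds all the way to the detection limit. Here the classical Berry–Esseen argument, as in [9], is enough. Neither the side condition of [1, Thm. 3.1] nor a bound on $B$ is needed.

**Theorem 3.2:** If $v\to\infty$ and $\lambda=o(v)$, then $K\sim v/8$ and

$$\mathsf P_{\rm FA}\sim\mathsf P_{\rm MD}\sim\frac{e^{-K}}{\sqrt{4\pi K}}.$$

*Proof:* Put $\alpha_x=\epsilon(\mathsf L(x)-1)$, so that $\sum f_0(x)\alpha_x=0$ and

$$n(1-\Lambda(t))=n\sum_xf_0(x)\big(1+t\alpha_x-(1+\alpha_x)^t\big).\tag{13}$$

Uniformly for $t\in[0,1]$, the symbols in $\mathcal X_0$ contribute $v(t(1-t)/2+o(1))$. The others contribute between $0$ and $\lambda$. Since $\Lambda(s)\ge1-\epsilon$, we get $s\to1/2$ and $K\sim v/8$.

Outside $\mathcal X_0$ we then have $m_x(y_x^2+|y_x|^3)=O(nf_0(x)e^{y_x})=O(\lambda)$. Hence $\sigma^2\sim v$ and $\sum m_x|y_x|^3=o(\sigma^2)$. By the Berry–Esseen theorem, the tilted distribution function of $S$ is within $o(1/\sigma)$ of that of $\sigma Z$. Each $w_i$ has total variation $2$, so

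$$\tilde{\mathsf E}w_i(S)=\mathsf Ew_i(\sigma Z)+o(1/\sigma)\sim\frac{2}{\sqrt{2\pi}\,\sigma}.$$

Now use (1) and $\sigma^2\sim8K$. ∎

For strong signals, the full transition between the two classical formulas already occurs with one symbol in $\mathcal X_\infty$.

**Corollary 3.2:** Let $\mathcal X_\infty=\{1\}$, $\mathcal X_1=\emptyset$, $y_1=O(\log n)$ and $v=o(\lambda)$. Suppose that $\lambda$ and all $nf_0(x)$, $x\in\mathcal X_0$, are at least a fixed positive power of $n$. Take $a$ to be the indicator of the symbol $1$, and let $U=\langle\tau Z/h-m_1\rangle_1$. Then $K\sim\lambda$, $m_1\sim\lambda/y_1$, and

$$\mathsf P_{\rm FA}\sim e^{-K}\sqrt{\frac{y_1}{2\pi\lambda}}\;\mathsf E\big[(y_1e^{-y_1})^{U}\big],\qquad 
\mathsf P_{\rm MD}\sim e^{-K}\sqrt{\frac{y_1}{2\pi\lambda}}\;\mathsf E\big[y_1^{\,U-1}\big].\tag{14}$$

*Proof:* On $\mathcal X_0$ we have $y_xe^{sy_x}=\alpha_x+O(\alpha_x^2)$. Thus $\Lambda'(s)=0$ gives

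$$nf_0(1)\,y_1e^{sy_1}=nf_0(1)\,\alpha_1+O(v)\sim\lambda .$$

Also $nf_0(1)e^{y_1}\sim\lambda$. It follows that $m_1\sim\lambda/y_1$, $e^{(1-s)y_1}\sim y_1$ and $\sigma^2\sim\lambda y_1$. In particular $s\to1$, and (13) gives $K\sim\lambda$.

All symbols are common, and $a$ is a lattice fit with $h'=y_1$. In (4), $c=o(1)$ is the weighted mean of $y$ on $\mathcal X_0$, while $h=y_1-c$ and $nc=-hm_1$. Hence $\langle\xi\rangle_h=hU$, and (7) becomes (14). ∎

If $\tau/y_1\to\infty$, then $U$ is asymptotically uniform and $\mathsf P_{\rm MD}/\mathsf P_{\rm FA}\sim y_1/\log y_1$. If $\tau=O(y_1)$, both formulas depend on the fractional part of $m_1$.

## IV. Growing Alphabets

Dirichlet's theorem is costly when $d$ is large. The next result avoids it by using a longer period, obtained by rounding. All constants in this section are absolute.

Assume $\sigma\ge1$, and put

$$b=B+d+\log\sigma,\qquad \eta=(d^2Bb/\sigma)^{1/3}.$$

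For $x\ne*$, let $u_x$ be $\eta m_xy_x/\sigma$ rounded toward zero. Set $u_*=-\sum_{x\ne*}u_x$, $H=u\cdot y$ and $s_j=s+2\pi\mathrm ij/H$.

**Theorem 4.1:** There is a constant $\eta_0>0$ such that, for all $n,d,\epsilon,f_0,f_1$ with $\eta\le\eta_0$, we have $H>0$ and

$$\mathsf P_{\rm FA}=\frac{1+O(\eta)}{\sqrt{2\pi}\,\sigma}\sum_{j\in\mathbb Z}\frac{\Lambda(s_j)^n}{s_j},\qquad 
\mathsf P_{\rm MD}=\frac{1+O(\eta)}{\sqrt{2\pi}\,\sigma}\sum_{j\in\mathbb Z}\frac{\Lambda(s_j)^n}{1-s_j}.\tag{15}$$

To account for ties, $\sum_jc_j$ here means $\lim_{t\downarrow0}\lim_{R\to\infty}\sum_{|j|\le R}c_je^{\mathrm ijt}$.

*Proof:* The functions $W_0^H$ and $W_1^H$ are piecewise smooth and right-continuous, with Fourier coefficients $1/s_j$ and $1/(1-s_j)$. The variable $S$ takes finitely many values, and $e^{-K}\tilde{\mathsf E}e^{2\pi\mathrm ijS/H}=\Lambda(s_j)^n$. By (1), it is enough to prove

$$\tilde{\mathsf E}w_i(S)=(1+O(\eta))\,\frac{\tilde{\mathsf E}W_i^H(S)}{\sqrt{2\pi}\,\sigma}.\tag{16}$$

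*Step 1: the rounding error.* Write $\|z\|^2=\sum z_x^2/m_x$. Put $q_x=u_x-\eta m_xy_x/\sigma$ and $\gamma=d\eta B/\sigma=\eta^4/(db)$. Since $\sum u_x=\sum q_x=0$ and $m_*\ge n/d$, we have $|u_x|,|q_x|\le\gamma m_x$ for every $x$, and $\sum|q_x|\le2d$. Consequently

$$\|q\|^2\le2\eta^4/b,\qquad \|u\|=\eta(1+O(\eta)),\qquad H=\eta\sigma(1+O(\eta^2)).\tag{17}$$

*Step 2: good lines.* The tilted distribution function of $S$ is within $O(B/\sigma)$ of that of $\sigma Z$, by the Berry–Esseen theorem. So for a suitable constant $C_1$, both $[0,C_1B]$ and $[-C_1B,0)$ have probability at least $1/\sigma$. Thus $\tilde{\mathsf E}w_i(S)\ge e^{-C_1B}/\sigma$.

Partition the integer vectors with sum $n$ into lines $k+\mathbb Zu$. Call a line *good* if it contains a nonnegative vector $k'$ with

$$\sum_x\big(\sqrt{k'_x}-\sqrt{m_x}\big)^2\le2(C_1+2)b.\tag{18}$$

The left side is at most $nD(k'/n\,\|\,m/n)$, where $D$ is the Kullback–Leibler divergence. Agrawal [12, Thm. I.3] proved that

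$$\tilde{\mathsf E}\exp\big(tnD(N/n\,\|\,m/n)\big)\le(1-t)^{-(d-1)},\qquad 0\le t<1.$$

Taking $t=1/2$ shows that the other lines have total probability at most $e^{-C_1B}/\sigma^2\le\eta\,\tilde{\mathsf E}w_i(S)$. Since $w_i\le1$ and $W_i^H\le\sigma$, they may be dropped from both sides of (16).

*Step 3: probabilities along a good line.* For every vector $\theta$, (18) and Cauchy–Schwarz give

$$|\theta\cdot(k'-m)|=O\Big(\sqrt{b\textstyle\sum_xm_x\theta_x^2}+b\max_x|\theta_x|\Big).\tag{19}$$

Let $k=k'+j_0u$ be the point of the line for which $\rho:=k\cdot y$ lies in $[0,H)$. With $\theta=y$, (19) gives $j_0=O(\sqrt b/\eta)$. With $\theta_x=q_x/m_x$, it gives, together with (17),

$$\sum_x\frac{u_x(k_x-m_x)}{m_x}=\frac{\eta\rho}{\sigma}+\sum_x\frac{q_x(k'_x-m_x)}{m_x}+j_0\sum_x\frac{q_xu_x}{m_x}=O(\eta^2).\tag{20}$$

Only coordinates with $u_x\ne0$ change along the line, and these have $m_x\ge1/\gamma\ge b/\eta^4$. Put $R=\lceil\sqrt b/\eta\rceil$. For real $|t|\le R$, (17) and (18) imply

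$$\sum_{x:\,u_x\ne0}\frac{(k_x+tu_x-m_x)^2}{m_x}=O(b).\tag{21}$$

In particular $k_x+tu_x=m_x(1+O(\eta^2))$ on those coordinates.

With $p$ as in (8), extend $F(t)=\log p(k+tu)$ to real $t$ using the gamma function. The digamma function satisfies $\psi(z+1)=\log z+O(1/z)$ and $\psi'(z+1)=1/z+O(1/z^2)$. From (20) and (21),

$$F'(0)=O(\eta^2)+O(\gamma(b+d))=O(\eta^2).$$

Similarly, $F''(t)=-\|u\|^2(1+O(\eta^2))$ for $|t|\le R$. Hence

$$\frac{p(k+ju)}{p(k)}=\exp\Big(-\frac{\eta^2j^2}{2}+O(\eta^2|j|+\eta^3j^2)\Big),\qquad |j|\le R.\tag{22}$$

The sequence $p(k+ju)$ is log-concave. So for $|j|>R$ the ratio is at most $e^{-b|j|/(3R)}$. These tail terms sum to $O(1)$, because $e^{-b/3}\le\sigma^{-1/3}\le\eta$. Summing (22), we find that the line has probability

$$\sum_jp(k+ju)=(1+O(\eta))\,p(k)\,\frac{\sqrt{2\pi}\,\sigma}{H}.\tag{23}$$

The same bounds give $p(k+ju)/p(k)=1+O(\eta|j|)$ for every $j$. The weights $w_i(\rho+jH)$ decrease geometrically away from $j=0$ (for $i=0$) or $j=-1$ (for $i=1$), with ratio at most $e^{-H/(4B)}\le e^{-1}$. Therefore

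$$\sum_jp(k+ju)\,w_i(\rho+jH)=(1+O(\eta))\,p(k)\,\frac{W_i^H(\rho)}{H}.\tag{24}$$

On the whole line, $W_i^H(S)$ equals $W_i^H(\rho)$. Combining (23) with (24) and summing over good lines proves (16). ∎

For example, suppose $B=O(\log n)$, $K$ is at least a positive power of $n$, and $d\le K^{1/7}$. Since $K\le\sigma^2$, the relative error in (15) is then polynomially small. The terms with $j=0$ are the expressions in (12).

## V. Quantized Gaussian Data

Consider the 1-bit model of [1, Sec. V]. The noise is $N(0,1)$, the signal is $N(\mu_n,1)$ with $\mu_n>0$, and $\epsilon=n^{-\beta}$ with $0<\beta<1$. We observe only whether each sample exceeds $c_n$. Thus $f_0(1)=Q(c_n)$ and $f_1(1)=Q(c_n-\mu_n)$, where $Q$ is the standard normal tail.

**Theorem 5.1:**

1. If $c_n$ is constant, $\beta>1/3$ and $v\to\infty$, then
$$\mathsf P_{\rm FA}\sim\mathsf P_{\rm MD}\sim\sqrt{\frac{2}{\pi v}}\;e^{-v/8}.\tag{25}$$
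2. Let $c_n=\sqrt{2\log n}$ and $\mu_n=\sqrt{2r\log n}$, with $r>(1-\sqrt{1-\beta})^2$. Put $\gamma=1-\beta-\max(1-\sqrt r,0)^2>0$. Then (14) holds with the nonrandom value $U=\lceil m_1\rceil-m_1$. Moreover,
$$\frac{-\log\mathsf P_{\rm MD}-K}{\log n}\to\frac\gamma2,$$
while the limit points of $(-\log\mathsf P_{\rm FA}-K)/\log n$ form the whole interval $[\gamma/2,3\gamma/2]$.

*Proof:* 1) Here $\mathsf L$ is bounded, so $\lambda=0$. By (13), $K=v/8+O(n\epsilon^3)=v/8+o(1)$. Apply Theorem 3.2.

2) Normal tail estimates give $\lambda=n^{\gamma+o(1)}$, $y_1\sim\gamma\log n$ and $v=O(\epsilon\lambda)$. Corollary 3.2 applies, and $\tau=0$ because there are only two symbols. By (14), the normalized quantities are $\gamma/2+o(1)$ for the miss and $\gamma/2+\gamma U+o(1)$ for the false alarm.

It remains to show that $U$ has every point of $[0,1]$ as a limit point. Regard $m_1=-ny_0/(y_1-y_0)$ as a function of real $n$. The derivatives of $\log\epsilon$, $\log f_0(1)$ and $\log f_1(1)$ with respect to $\log n$ are bounded. Since $f_0(1)=o(f_1(1))$, the same is true of $\log(-y_0)$, of $y_1$, and hence of $\log m_1$. Thus $dm_1/dn=O(m_1/n)\to0$, while $m_1\to\infty$. The fractional parts of such a sequence are dense. ∎

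Formula (25) also agrees with the experiment in [1, Sec. VI], where $\beta=0.35$, $\mu_n=2$ and $c_n=0$. The reported slope of the log-error against $v$ is $-0.13$, compared with the limiting value $-0.125$. The logarithm of the right side of (25) has slope $-1/8-1/(2v)$. At the largest sample size used there, $v\approx130$ and this slope is about $-0.129$.

## VI. Conclusions

We have determined both error probabilities of the oracle test up to a factor $1+o(1)$ throughout the finite alphabet model of [1]. The common symbols enter through one arithmetic progression and one Gaussian variable, and the rare symbols enter through Poisson counts. A second formula has an explicit relative error and applies to growing alphabets.

Several questions remain. We did not optimize the power of $\ell$ required in (7), and below that level our answer is the less explicit expectation (6). Continuous observations are not covered. It would also be useful to have equally precise formulas for adaptive tests, so that the cost of not knowing $\epsilon$ and $f_1$ could be measured as a ratio of error probabilities.

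## References

[1] J. G. Ligo, G. V. Moustakides, and V. V. Veeravalli, "Detection of sparse mixtures: The finite alphabet case."

[2] J. G. Ligo, G. V. Moustakides, and V. V. Veeravalli, "Detecting sparse mixtures: Rate of decay of error probability," arXiv:1509.07566.

[3] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Statist.*, vol. 32, pp. 962–994, 2004.

[4] T. T. Cai and Y. Wu, "Optimal detection of sparse mixtures against a given null distribution," *IEEE Trans. Inform. Theory*, vol. 60, pp. 2217–2232, 2014.

[5] R. Mukherjee and S. Sen, "On minimax exponents of sparse testing," arXiv:2003.00570.

[6] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, pp. 1015–1027, 1960.

[7] D. Blackwell and J. L. Hodges, "The probability in the extreme tail of a convolution," *Ann. Math. Statist.*, vol. 30, pp. 1113–1120, 1959.

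[8] N. R. Chaganty and J. Sethuraman, "Strong large deviation and local limit theorems," *Ann. Probab.*, vol. 21, pp. 1671–1690, 1993.

[9] X. Fan, I. Grama, and Q. Liu, "Sharp large deviation probabilities for sums of independent bounded random variables," arXiv:1206.2501.

[10] Z. Zhou and P. Li, "Non-asymptotic Chernoff lower bound and its application to community detection in stochastic block model," arXiv:1812.11269.

[11] D. Dolgopyat and K. Fernando, "An error term in the central limit theorem for sums of discrete random variables," *Int. Math. Res. Not.*, 2023.

[12] R. Agrawal, "Finite-sample concentration of the multinomial in relative entropy," *IEEE Trans. Inform. Theory*, 2020, arXiv:1904.02291.
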